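# Consistent Bayesian causal discovery with feedback and correlated errors under equal error variances

Claude

*Autonomous unpublished manuscript*

## Abstract

We study recovery of the graph of a linear structural equation model (SEM) whose errors have a common variance. Chaudhuri, Ni and Bhattacharya proved that a Gaussian working posterior selects the true graph at rate $n^{-1/2}$ when the graph is acyclic and the errors are independent. We remove both restrictions, allowing directed cycles and correlated errors with at most one edge per pair of variables. We first prove that every such graph, together with its parameters, is generically identifiable from the covariance matrix. This also answers the identifiability question for simple directed graphs studied by Drton, Hollering and Wu. We then extend the posterior to all these graphs and show that, for almost every parameter value, it retains the rate $n^{-1/2}$ under finite fourth moments. A modified prior gives almost sure consistency under finite variances alone, at a rate faster than any power of $n$.

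## 1 Introduction

Causal discovery seeks the direct effects among a set of variables from observations of their joint behaviour. Much of its theory represents these effects by a directed acyclic graph (DAG) with independent errors. That representation excludes feedback and unmeasured common causes, both of which are common in biological and economic systems. See Ni (2026) for a recent review.

For linear SEMs on DAGs, equality of the error variances identifies the graph (Peters and Bühlmann, 2014; Loh and Bühlmann, 2014; Chen et al., 2019). Gao et al. (2022) study the optimal sample size in this setting. Chang et al. (2024) prove high-dimensional consistency of an empirical Bayes posterior for sub-Gaussian errors, under a separation condition on the orderings.

Our starting point is Theorem 2 of Chaudhuri, Ni and Bhattacharya (2025), hereafter CNB. They use a Gaussian working model with $g$-priors and $g=n$. If the truth is a DAG with nonzero coefficients and independent, centred errors of equal finite variance, they show that the other DAGs have total posterior probability $O_p(n^{-1/2})$. They leave cycles and correlated errors as open problems.

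The first obstacle to these extensions is identifiability. With unrestricted variances, different graphs can describe the same covariance matrices (Nowzohour et al., 2017; Améndola et al., 2020). Non-Gaussianity supplies further information (Lacerda et al., 2008; Wang and Drton, 2023), but cannot support a result that includes Gaussian errors. The closest work under equal variances is that of Drton, Hollering and Wu (2025). For directed graphs without two-cycles and with uncorrelated errors, they use algebraic matroids to give sufficient conditions for two graphs to be generically distinguishable. Their conditions cover several subclasses of graphs.

We prove generic identifiability for all of these graphs, and for their extensions with correlated errors (Theorem 1). We also show that any other representation of the true covariance matrix has a strictly larger tangent space. This stronger property controls marginal likelihoods even at singular points of competing models, and yields the rate of CNB on the enlarged class (Theorem 2). Theorem 3 treats errors with only two moments. To our knowledge, neither generic identifiability nor consistent selection was previously known for this class.

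**Notations.** The number of variables $p\ge2$ is fixed, and $[p]=\{1,\dots,p\}$. In a *simple mixed graph* on $[p]$, each pair of distinct nodes carries at most one of the edges $k\to j$, $j\to k$ and $k\leftrightarrow j$. Directed cycles of length at least three are allowed. We write $\mathcal G^p$ for the set of these $4^{p(p-1)/2}$ graphs and $\Gamma^p\subset\mathcal G^p$ for the DAGs. A graph $\gamma$ has $|\gamma|$ edges. The parents $\mathrm{pa}(j)$ and children $\mathrm{ch}(j)$ refer to its directed edges. Norms are Euclidean or Frobenius, $e_j$ is a coordinate vector, and $x\odot y=xy^{\mathsf T}+yx^{\mathsf T}$. Null sets refer to Lebesgue measure.

## 2 Structural causal model

Give each edge of $\gamma\in\mathcal G^p$ a weight. We regard the weights $w\in\mathbb R^{|\gamma|}$ also as a symmetric matrix, which vanishes on the diagonal and at nonadjacent pairs. Define
$$B_{jk}=w_{jk}1\{k\to j\},\qquad \Psi_{jk}=w_{jk}1\{k\leftrightarrow j\}.$$
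The parameter space $\Theta_\gamma$ consists of the pairs $\vartheta=(w,\theta)$ such that $\theta>0$, $I-B$ is invertible and $I+\Psi$ is positive definite. The associated SEM is
$$X=BX+\epsilon,\qquad \mathsf E\epsilon=0,\qquad \operatorname{cov}(\epsilon)=\Omega:=\theta(I+\Psi).\tag{1}$$
Thus each error, including any contribution from latent causes, has variance $\theta$. The covariance matrix of $X$ is
$$\Phi_\gamma(\vartheta)=(I-B)^{-1}\Omega(I-B)^{-\mathsf T}.$$
The data $D_n$ are $n$ independent copies of $X$, generated by a graph $\gamma^*$ and a parameter $\vartheta^*$. We put $\Sigma^*=\Phi_{\gamma^*}(\vartheta^*)$.

**Example 1.** Let
$$X_1=0.5X_3+\epsilon_1,\quad X_2=1.2X_1+\epsilon_2,\quad X_3=-0.7X_2+\epsilon_3,\quad X_4=0.9X_3+\epsilon_4.$$
Suppose that all errors have variance one and only $\epsilon_2,\epsilon_4$ are correlated. The graph consists of the cycle $1\to2\to3\to1$ and the edges $3\to4$ and $2\leftrightarrow4$.

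Let $T_\gamma(\vartheta)$ be the range of the derivative of $\Phi_\gamma$ at $\vartheta$. We call it the tangent space. Its dimension is at most $|\gamma|+1$.

**Theorem 1.** *For every $\gamma\in\mathcal G^p$ and almost every $\vartheta\in\Theta_\gamma$, we have $\dim T_\gamma(\vartheta)=|\gamma|+1$, and the following holds. If $\gamma'\in\mathcal G^p$ and $\vartheta'\in\Theta_{\gamma'}$ satisfy*
$$\Phi_{\gamma'}(\vartheta')=\Phi_\gamma(\vartheta),\qquad(\gamma',\vartheta')\ne(\gamma,\vartheta),$$
*then $T_{\gamma'}(\vartheta')\supsetneq T_\gamma(\vartheta)$. In particular, $|\gamma'|>|\gamma|$.*

Hence $(\gamma,\vartheta)$ is the unique sparsest representation of its covariance matrix within $\mathcal G^p$. The competing parameter $\vartheta'$ is not assumed to be generic.

The proof is in Appendix A. Near $w=0$, the covariances reveal the adjacencies at first order, and the variances reveal the edge types at second order. The difficulty is that a competing parameter need not be near zero. We use inclusion of tangent spaces to force it there.

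Two ingredients have precedents. Améndola et al. (2020) obtain the dimension of a simple mixed graph model from its Jacobian, and Drton et al. (2025) extract out-degrees from ranks of submatrices of the Jacobian. Our first step is related to the latter idea, but uses the corresponding subspaces as well as their dimensions.

## 3 Proposed method

Under $\gamma$, our working model treats the observations as independent $\mathrm N(0,\Phi_\gamma(\vartheta))$ vectors. The true distribution need not be Gaussian. For every graph, $\theta$ has the Jeffreys prior $d\theta/\theta$.

For a DAG, we keep the prior of CNB. Given $\theta$, the coefficients of node $j$ have the $g$-prior $\mathrm N\{0,n\theta(D_{j,n}^{\mathsf T}D_{j,n})^{-1}\}$, where $D_{j,n}$ is the data matrix of its parents.

For any other graph, $w$ is independent of $\theta$ and has a continuous, positive probability density $\pi_\gamma$ on the admissible weights. We require
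$$\sup_w\pi_\gamma(w)M(w)^L<\infty\quad\text{for all }L>0,\qquad M(w):=1+\|B\|+\|(I-B)^{-1}\|.\tag{2}$$
An example is $\pi_\gamma\propto e^{-M}$.

Given fixed positive numbers $\pi_0(\gamma)$ and a sequence $\eta_n\in[0,1]$, the graph prior is
$$\pi(\gamma)\propto\begin{cases}\pi_0(\gamma),&\gamma\in\Gamma^p,\\ \eta_n\pi_0(\gamma),&\gamma\notin\Gamma^p.\end{cases}$$
This includes the uniform prior on $\mathcal G^p$. With $m(D_n\mid\gamma)$ denoting the marginal likelihood, the posterior is $\pi(\gamma\mid D_n)\propto m(D_n\mid\gamma)\pi(\gamma)$. Conditional on $\gamma\in\Gamma^p$, it is exactly the posterior of CNB.

Let $S_n$ be the sample second-moment matrix, which is almost surely positive definite for large $n$. Define
$$K(S,\Sigma)=\tfrac12\{\operatorname{tr}(\Sigma^{-1}S)-p-\log\det(\Sigma^{-1}S)\}.$$
Writing $\Pi_\gamma$ for the parameter prior, $m(D_n\mid\gamma)$ equals
$$I_n(\gamma):=\int\exp\{-nK(S_n,\Phi_\gamma(\vartheta))\}\,\Pi_\gamma(d\vartheta)$$
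up to a factor that does not depend on $\gamma$.

Outside $\Gamma^p$, the usual Laplace approximation need not apply. The next lemma replaces it. Its proof follows the principle, familiar from singular learning theory (Watanabe, 2009), that marginal likelihoods are governed by the prior volume of nearly fitting parameters.

**Lemma 1.** *Suppose that $S_n-\Sigma^*=O_p(n^{-1/2})$. Let $\gamma\in\mathcal G^p$ and let $q$ be a positive integer.*

1. *If $\Sigma^*\in\Phi_\gamma(\Theta_\gamma)$, then $1/I_n(\gamma)=O_p(n^{(|\gamma|+1)/2})$.*
2. *If $\dim T_\gamma(\vartheta)\ge q$ whenever $\Phi_\gamma(\vartheta)=\Sigma^*$, then $I_n(\gamma)=O_p(n^{-q/2})$. This includes the case in which no such $\vartheta$ exists.*

## 4 Consistent graph selection

The null sets in this section depend only on $\gamma^*$. They do not depend on the priors or the error distribution. All proofs are in Appendix B.

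**Theorem 2.** *We have*
$$1-\pi(\gamma^*\mid D_n)=O_p(n^{-1/2})$$
*in each of the following cases.*

*(a) The graph $\gamma^*\in\mathcal G^p$ is arbitrary, $\vartheta^*$ lies outside a null set, the errors have finite fourth moments, and $\log(1/\eta_n)=o(n)$.*

*(b) The graph $\gamma^*$ is a DAG with arbitrary nonzero coefficients, the errors are independent, and one of the following holds:*

- *the errors have finite fourth moments and $\eta_n\le n^{-p^2}$;*
- *they have finite moments of some order above two and $\eta_n\le e^{-n/\log n}$;*
- *$\eta_n=0$.*

*In case (a), if $\eta_n=1$ and $\gamma^*$ has a nonadjacent pair, the rate is exact: $\{1-\pi(\gamma^*\mid D_n)\}^{-1}=O_p(n^{1/2})$.*

Part (a) requires neither acyclicity nor any independence among the errors. Part (b) is deduced from the theorem of CNB, which is its case $\eta_n=0$. Under fourth moments, the single choice $\eta_n=n^{-p^2}$ therefore keeps their guarantee at every DAG parameter and extends it to almost every parameter of every other graph in $\mathcal G^p$.

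With only two moments, the sample variances of the errors approach equality at no guaranteed rate. To accommodate this, we let the working variances differ and favour their equality through the prior.

Let $\widetilde\Theta_\gamma$ be the set of pairs $(B,\Omega)$ with the zero patterns of $\gamma$, where $I-B$ is invertible and $\Omega$ is positive definite with unrestricted diagonal. Put
$$u(\Omega)=\operatorname{diag}(\Omega)/\operatorname{tr}\Omega,\qquad\Delta(\Omega)=\|u(\Omega)-u(I)\|.$$
Choose continuous, positive probability densities $\widetilde\pi_\gamma$ on $\widetilde\Theta_\gamma$. Let $\widetilde\pi(\cdot\mid D_n)$ be the posterior obtained from the Gaussian likelihood and the joint prior proportional to
$$\pi_0(\gamma)\,\widetilde\pi_\gamma(B,\Omega)\exp[-\lambda_n\{|\gamma|+\Delta(\Omega)\}].\tag{3}$$

**Theorem 3.** *Let $\lambda_n/\log n\to\infty$ and $\lambda_n/n\to0$. Suppose that (1) holds with $\gamma^*\in\mathcal G^p$, and that any two errors not joined by a bidirected edge are independent. For $\vartheta^*$ outside a null set, there is $c>0$ such that, almost surely,*
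$$1-\widetilde\pi(\gamma^*\mid D_n)\le e^{-c\lambda_n}\quad\text{for all large }n.$$

When $\gamma^*$ has no bidirected edges, the assumptions on the errors are implied by those of CNB. The faster rate comes from the stronger edge penalty in (3).

## 5 Illustrations

Three exact calculations show the role of the assumptions. In each, Gaussian errors turn equality of covariance matrices into equality of distributions.

**Equal variances.** Suppose that every pair is adjacent in $\gamma$. With unrestricted variances, the covariance map has an invertible derivative at $(B,\Omega)=(0,I)$. Its image therefore contains a neighbourhood of $I$. All $3^{p(p-1)/2}$ complete graphs then fit every covariance matrix near $I$. Under equal variances, Theorem 1 separates all of them.

**The null set.** Consider the cycle $1\to2\to3\to1$ with a common weight $b\notin\{0,1\}$. Its coefficient matrix satisfies $BB^{\mathsf T}=B^{\mathsf T}B$, so the reversed cycle with the same weight has the same covariance matrix. The exceptional set cannot be omitted, whatever method is used.

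**One edge per pair.** Let $p=2$, and consider the open set of covariance matrices with $\det\Sigma<\min(\Sigma_{11},\Sigma_{22})^2$. On this set,
$$\min_b\operatorname{var}(X_2-bX_1)=\det\Sigma/\Sigma_{11}<\Sigma_{11}.$$
Some $b$ therefore gives $\operatorname{var}(X_2-bX_1)=\operatorname{var}(X_1)$. This is an equal-variance SEM with edges $1\to2$ and $1\leftrightarrow2$. By symmetry, the graph with edges $2\to1$ and $1\leftrightarrow2$ also fits. The same open set contains the covariance matrices of two-cycles with both weights near $1/2$. Generic identifiability thus fails once arbitrary double edges are admitted.

## 6 Discussion

A common error variance generically determines which pairs of variables are adjacent, whether each adjacency is a direct effect or an error correlation, and the direction of each effect. A Gaussian working posterior recovers this structure at the rate known for DAGs.

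Our results are pointwise in the parameter and keep $p$ fixed. They do not provide an efficient way to compute the posterior. We have also not constructed a single posterior that, under two moments alone, covers both every DAG parameter and almost every parameter of the other graphs. A further question is which graphs with double edges remain identifiable.

## Appendix A. Proof of Theorem 1

Both appendices use the following standard facts about semialgebraic sets (Bochnak et al., 1998, Chapter 2).

- Such a set is a finite union of smooth manifolds.
- Semialgebraic maps do not increase dimension, and $\dim(\overline F\setminus F)<\dim F$ for nonempty $F$.
- The finite fibres of a semialgebraic map have bounded cardinality.
- A semialgebraic function of one variable is polynomially bounded at infinity.

We also use Chevalley's theorem: the projection of a constructible subset of complex affine space is constructible. Here a constructible set is a finite Boolean combination of algebraic sets. Either such a set or its complement lies in the zero set of a nonzero polynomial.

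Write $A=(I-B)^{-1}$ and $\Sigma=\Phi_\gamma(\vartheta)$, with columns $a_j$ and $s_j$ respectively. Differentiation shows that $T_\gamma(\vartheta)$ is spanned by
$$\Sigma,\qquad a_j\odot s_k\quad(k\to j),\qquad a_j\odot a_k\quad(k\leftrightarrow j).\tag{4}$$
Column $j$ of the identity $\Sigma(I-B)^{\mathsf T}=A\Omega$ gives
$$s_j-\theta a_j=\sum_{k\to j}B_{jk}s_k+\sum_{k\leftrightarrow j}\Omega_{kj}a_k.$$
Consequently,
$$a_j\odot(s_j-\theta a_j)\in T_\gamma(\vartheta)\qquad(j\in[p]).\tag{5}$$

Since $\gamma$ is simple, $B^2$ and $B\Psi$ have zero diagonals. Expansion at $w=0$ therefore gives
$$\Sigma/\theta=I+w+O(\|w\|^2),\qquad\Sigma_{ll}/\theta=1+\sum_{m\in\mathrm{pa}(l)}w_{lm}^2+O(\|w\|^3).\tag{6}$$
The remainders are convergent power series and may be differentiated. The derivative of $\Phi_\gamma$ is injective at $(0,1)$. Being rational, it is injective almost everywhere.

Formulas (4)–(6) remain valid for complex parameters with $\theta\det(I-B)\ne0$. In that case spans are complex, and transposes involve no conjugation.

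**Lemma 2.** *Fix $\gamma,\gamma'\in\mathcal G^p$. For almost every $\vartheta\in\Theta_\gamma$, the relations*
$$\Phi_{\gamma'}(\vartheta')=\Phi_\gamma(\vartheta),\qquad T_{\gamma'}(\vartheta')\subseteq T_\gamma(\vartheta)\tag{7}$$
*imply $(\gamma',\vartheta')=(\gamma,\vartheta)$.*

**Proof.** First let $p=2$. If $\gamma$ has an edge of nonzero weight, then $\Sigma_{12}\ne0$, and the edge type is determined by whether $\Sigma_{22}-\Sigma_{11}$ is positive, negative or zero. Moreover, $\theta=\min_j\Sigma_{jj}$ and $w_{12}=\Sigma_{12}/\theta$. If $\gamma$ is empty, then $w'=0$ and $\theta'=\theta$. An edge of $\gamma'$ would contribute $e_1\odot e_2$ to its tangent space, contrary to (7).

Now let $p\ge3$. Rescaling $\theta$ and $\theta'$ together preserves (7), so we may take $\theta=1$.

Consider the set of $w\in\mathbb C^{|\gamma|}$ for which (7) has a complex solution with $(\gamma',\vartheta')\ne(\gamma,\vartheta)$ and $\theta'\det(I-B)\det(I-B')\ne0$. Inclusion of spans is a rank condition, so this set is constructible by Chevalley's theorem. If it lies in the zero set of a nonzero polynomial, the lemma follows. Suppose instead that it contains every $w$ at which some nonzero polynomial $f$ does not vanish.

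Choose real edge weights $\beta$ with $f(\beta)\ne0$ whose squares are linearly independent over $\mathbb Q$. In particular, they are all nonzero. For every small $t>0$, the point $w=t\beta$ then has a competitor $\vartheta'=\vartheta'(t)$. We derive a contradiction as $t\to0$.

Primes refer to the competitor, and $T=T_\gamma(t\beta,1)$. The constants below depend only on $p$ and $\beta$. No bound on $\vartheta'$ is assumed.

Every $U\in T$ has the form $\alpha\Sigma+D_w\Phi_\gamma[v]$ for a scalar $\alpha$ and edge weights $v$. By (6),
$$U=\alpha I+v+O\{t(|\alpha|+\|v\|)\}.$$
Hence $|\alpha|+\|v\|=O(\|U\|)$, and
$$U_{lm}=O(t\|U\|)\qquad\text{for distinct nonadjacent }l,m.\tag{8}$$
Differentiating the second expansion in (6) also gives
$$U_{ll}=\alpha+2t\sum_{m\in\mathrm{pa}(l)}\beta_{lm}U_{lm}+O(t^2\|U\|).\tag{9}$$
In particular, the diagonal entries of $U$ differ from one another by $O(t\|U\|)$.

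*Step 1: subspaces determined by $T$.* Let $E_k=\{x:x\odot s_k\in T\}$. Call $k$ *exceptional* if, in $\gamma$, it has no children and is adjacent to every other node. We claim that
$$E_k=\operatorname{span}\{a_l:l\in\mathrm{ch}(k)\}\qquad\text{if $k$ is not exceptional}.\tag{10}$$

Take any $k$ and a unit vector $x\in E_k$, and put $U=x\odot s_k$. For $l,m\ne k$,
$$U_{lk}=x_l+O(t),\qquad U_{lm}=O(t),\qquad U_{ll}=2t\beta_{lk}x_l+O(t^2).$$
Substitution in (9) yields
$$2t\beta_{lk}x_l\,1\{l\notin\mathrm{ch}(k)\}=\alpha+O(t^2)\qquad(l\ne k).\tag{11}$$
Thus $\alpha=O(t)$. Since $U_{kk}=2x_k\Sigma_{kk}$, equation (9) at $k$ gives $x_k=O(t)$.

If $k$ is not exceptional, the left side of (11) vanishes for some $l$, so $\alpha=O(t^2)$. Then $x_l=O(t)$ for every $l\notin\mathrm{ch}(k)$, by (11) for nodes adjacent to $k$ and by (8) for nonadjacent ones. For small $t$, projection onto the coordinates $\mathrm{ch}(k)$ is therefore injective on $E_k$. By (4), $E_k$ contains the linearly independent vectors $a_l$, $l\in\mathrm{ch}(k)$. This proves (10).

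If $k$ is exceptional, (11) says that the numbers $\beta_{lk}x_l$, $l\ne k$, agree up to $O(t)$. Since $\|x\|=1$, there is a constant $c>0$ such that
$$x_k=O(t),\qquad|x_l|\ge c\quad(l\ne k).\tag{12}$$

*Step 2: an exceptional node has no children in $\gamma'$.* Suppose that $k$ is exceptional and $k\to j$ in $\gamma'$. By (4) and (7), the vector $x=a'_j/\|a'_j\|$ belongs to $E_k$, so it satisfies (12). By (5) for the competitor,
$$U=x\odot(s_j-\mu x)\in T,\qquad\mu=\theta'\|a'_j\|.$$
Here $\|U\|=O(1+|\mu|)$ and $U_{ll}=2x_l(\Sigma_{lj}-\mu x_l)$. Since $x_k=O(t)$, the entry $U_{kk}$ is $O\{t(1+|\mu|)\}$. By (9), so is every diagonal entry.

Choose $l\notin\{j,k\}$. As $\Sigma_{lj}=O(t)$ and $|x_l|\ge c$, the bound on $U_{ll}$ forces $\mu=O(t)$. But then $U_{jj}=O(t)$ and $U_{jj}=2x_j+O(t)$, contrary to (12).

*Step 3: the support of the change of basis.* Put $Z=(I-B)A'$, so that $a'_j=\sum_lZ_{lj}a_l$. If $k\in\mathrm{pa}'(j)$, then $a'_j\in E_k$, and $k$ is not exceptional by Step 2. It follows from (10) that
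$$Z_{lj}\ne0\quad\Longrightarrow\quad\mathrm{pa}'(j)\subseteq\mathrm{pa}(l).$$
Hence $(ZB')_{lm}=0$ whenever $m\notin\mathrm{pa}(l)$. The identity $Z-ZB'=I-B$ now gives $Z_{lm}=1\{l=m\}$ for these $m$. In other words,
$$a'_j=a_j+\sum_{l\in\mathrm{ch}(j)}Z_{lj}a_l.\tag{13}$$

*Step 4: the competitor tends to $(0,1)$.* By (4) and (13), $(a'_j-a_j)\odot s_j\in T$. Combining this with (5) for both parameters gives
$$\theta'a'_j(a'_j)^{\mathsf T}-a_ja_j^{\mathsf T}\in T.$$
Multiply on the left by $I-B=I+O(t)$ and on the right by its transpose. With $z$ denoting column $j$ of $Z$, the result is
$$V=\theta'zz^{\mathsf T}-e_je_j^{\mathsf T}.$$
By (9), the diagonal entries of $V$ differ by $O\{t(1+|\theta'|\|z\|^2)\}$. By (13), $z_j=1$.

Since $\gamma$ is simple, we can first choose $j$ so that some $m\ne j$ is not its child. Then $z_m=0$ and $V_{mm}=0$. Summing the absolute values of the diagonal entries gives
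$$|\theta'|\|z\|^2\le1+O\{t(1+|\theta'|\|z\|^2)\}.$$
Thus $|\theta'|\|z\|^2=O(1)$, and $\theta'-1=V_{jj}=O(t)$.

For arbitrary $j$, we now know that $V_{jj}=O(t)$. Therefore $|z_l|^2=O(t\|z\|^2)$ for all $l\ne j$, which implies $z\to e_j$. It follows that $Z\to I$, $B'\to0$ and
$$\Omega'=(I-B')\Sigma(I-B')^{\mathsf T}\to I.$$
Hence $\vartheta'\to(0,1)$.

*Step 5: comparison near zero.* Expansion (6) now applies to both parameters. Its off-diagonal entries give first $\|w'\|=O(t)$ and then $w'=t\beta+O(t^2)$. Every adjacency of $\gamma$ is therefore one of $\gamma'$. Conversely, the generator in (4) for an edge of $\gamma'$ between $l$ and $m$ lies in $T$ and tends to $e_l\odot e_m$. By (8), these nodes are adjacent in $\gamma$.

The diagonal entries in (6) show that
$$t^2\Big(\sum_{m\in\mathrm{pa}(l)}\beta_{lm}^2-\sum_{m\in\mathrm{pa}'(l)}\beta_{lm}^2\Big)=\theta'-1+O(t^3).$$
The expression in parentheses is thus the same for every $l$. By rational independence, so is the coefficient in it of each squared edge weight. That coefficient is zero when $l$ is not an endpoint of the edge, and such an $l$ exists because $p\ge3$. Hence all parent sets agree, and $\gamma'=\gamma$.

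Finally, $\Phi_\gamma$ is injective on a complex neighbourhood of $(0,1)$, since its derivative at that point is injective. Therefore $\vartheta'=\vartheta$ for small $t$, which is the required contradiction. ∎

**Proof of Theorem 1.** The dimension statement was shown after (6). Fix $\gamma'$, and write the semialgebraic set
$$\{(\vartheta,\vartheta')\in\Theta_\gamma\times\Theta_{\gamma'}:\Phi_\gamma(\vartheta)=\Phi_{\gamma'}(\vartheta')\}$$
as a finite union of smooth manifolds. By Sard's theorem, almost every $\vartheta$ is a regular value of the first projection restricted to each manifold.

At any point $(\vartheta,\vartheta')$ above such a value, every direction at $\vartheta$ lifts to a tangent vector of the manifold. Differentiating the defining equation gives $T_\gamma(\vartheta)\subseteq T_{\gamma'}(\vartheta')$. By Lemma 2, outside a further null set, equality implies $(\gamma',\vartheta')=(\gamma,\vartheta)$. There are finitely many $\gamma'$, so the theorem follows. ∎

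## Appendix B. Proofs of posterior graph selection consistency

Fix a closed ball $\mathcal B$ about $\Sigma^*$ consisting of positive definite matrices. Below, $c$ and $C$ are positive constants that may change from line to line.

We have $K(S,\Sigma)=\frac12\sum_i\varphi(\xi_i)$, where $\varphi(x)=x-1-\log x\ge0$ and the $\xi_i$ are the eigenvalues of $\Sigma^{-1}S$. Consequently, for $S\in\mathcal B$,
$$K(S,\Sigma)\ge c\min(1,\|S-\Sigma\|^2)\quad(\Sigma\succ0),\qquad K(S,\Sigma)\le C\|S-\Sigma\|^2\quad(\Sigma\in\mathcal B).\tag{14}$$
The strong law gives $S_n\to\Sigma^*$, so we may assume $S_n\in\mathcal B$.

For $\gamma\notin\Gamma^p$, retain one eigenvalue in $K$ and integrate over $\theta$ first. This gives
$$I_n(\gamma)\le\int e^{-K(S_n,\Phi_\gamma)}\,d\Pi_\gamma\le\int_0^\infty e^{-\varphi(x)/2}\,\frac{dx}{x}<\infty.\tag{15}$$

**Lemma 3.** *For every DAG $\gamma$, uniformly over $S_n\in\mathcal B$,*
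$$I_n(\gamma)\asymp n^{-(|\gamma|+1)/2}\exp\Big\{-n\inf_{\Theta_\gamma}K(S_n,\Phi_\gamma)\Big\}.\tag{16}$$
*If $\Sigma^*\notin\Phi_\gamma(\Theta_\gamma)$, then $I_n(\gamma)\le e^{-cn}$ eventually, almost surely. If $\gamma^*$ is not a DAG, this is the case for almost every $\vartheta^*$.*

**Proof.** Let $R_n^\gamma$ be the sum over nodes of the mean squared residuals from regression on the parents. The conjugate calculation in Lemma 1 of CNB, with its constant retained, gives
$$m(D_n\mid\gamma)=\Gamma(np/2)\Big\{\frac{\pi n(\operatorname{tr}S_n+nR_n^\gamma)}{1+n}\Big\}^{-np/2}(1+n)^{-|\gamma|/2}.$$
The maximised likelihood is $(2\pi eR_n^\gamma/p)^{-np/2}$. Both $\operatorname{tr}S_n$ and $R_n^\gamma$ are bounded above and away from zero, so Stirling's formula yields (16).

For $\Sigma\succ0$, let $\widehat\vartheta(\Sigma)$ consist of the regression coefficients along $\gamma$ and the average residual variance. This map is rational and continuous. A matrix $\Sigma$ belongs to $\Phi_\gamma(\Theta_\gamma)$ exactly when $\Sigma=\Phi_\gamma(\widehat\vartheta(\Sigma))$. The model is therefore closed in the positive definite cone, and the exponential bound follows from (14) and (16).

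Suppose that $\Phi_{\gamma^*}(\vartheta)$ satisfies this rational equation on a set of positive measure. It then does so throughout $\Theta_{\gamma^*}$. Take $\theta=1$, give one edge of $\gamma^*$ weight $1/2$, and give the other edges weight zero. A representation on the DAG $\gamma$, with error variance $\theta'$, satisfies $\det\Sigma=(\theta')^p$.

If the chosen edge is bidirected, a root of $\gamma$ gives $\theta'=1$, whereas $\det\Sigma<1$. This is impossible. If the edge is $k\to j$, then $\theta'=1<\Sigma_{jj}$. Since $X_j$ is correlated with no other variable than $X_k$, the edge must belong to $\gamma$. Thus $\gamma^*\subseteq\gamma$, and $\gamma^*$ is a DAG. ∎

**Proof of Lemma 1.** For DAGs, both statements follow from Lemma 3 and (14). In part 2, either no parameter fits $\Sigma^*$, or $q\le|\gamma|+1$. Now let $\gamma\notin\Gamma^p$.

For part 1, integrate over a ball of radius $n^{-1/2}$ about a parameter that fits $\Sigma^*$. On this ball the prior density is bounded below, and $nK=O_p(1)$ uniformly by (14).

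For part 2, put $\mathcal U=\Phi_\gamma^{-1}(\mathcal B)$ and $\rho(\vartheta)=\|\Phi_\gamma(\vartheta)-\Sigma^*\|$. We first show that
$$\Pi_\gamma(\mathcal U\cap\{\rho\le r\})\le Cr^q\qquad(r>0).\tag{17}$$
We may assume that $\mathcal U$ is nonempty. Let $\mathcal U_h=\mathcal U\cap\{M\le h\}$. On this set, the eigenvalues of $\Omega=(I-B)\Phi_\gamma(I-B)^{\mathsf T}$ lie in $[ch^{-2},Ch^2]$, and so does $\theta$. Hence $\mathcal U_h$ is a compact subset of $\Theta_\gamma$ whose coordinates are $O(h^2)$.

Let $J(\vartheta)$ be the largest absolute $q\times q$ minor of the Jacobian of $\Phi_\gamma$, with $J=0$ if there are no such minors. By assumption, the continuous function $J+\rho$ is positive. Its minimum over $\mathcal U_h$ is a positive semialgebraic function of $h$. For some $N$ and all large $h$, we therefore have
$$J+\rho\ge2h^{-N}\quad\text{on }\mathcal U_h.$$

We deduce that, for some $N'$ and all $r>0$,
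$$\operatorname{vol}(\mathcal U_h\cap\{\rho\le r\})\le Ch^{N'}r^q.\tag{18}$$
If $r\ge h^{-N}$, this follows from the bound on the coordinates. If $r<h^{-N}$, each point of the set has a minor of absolute value at least $h^{-N}$. For each minor, replace its $q$ parameter coordinates by the corresponding $q$ entries of $\Phi_\gamma$, leaving the other coordinates unchanged. The Jacobian determinant of this map is the minor, up to sign. Where the minor is nonzero, the fibres are discrete and semialgebraic, and hence have bounded cardinality. The image of $\mathcal U_h\cap\{\rho\le r\}$ lies in a box with $q$ sides of length $2r$ and other sides of length $O(h^2)$. Changing variables and summing over the minors proves (18).

By (2), the prior density on $\mathcal U_{2h}\setminus\mathcal U_h$ is $O(h^{-L})$ for every $L$. Summing (18) over dyadic $h$ gives (17).

On $\mathcal U$, (14) implies $nK\ge cn\rho^2-O_p(1)$ uniformly. By (17), the contribution of $\mathcal U$ to $I_n(\gamma)$ is at most
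$$O_p(1)\int_0^\infty nr\,e^{-cnr^2}r^q\,dr=O_p(n^{-q/2}).$$
Outside $\mathcal U$, we eventually have $K\ge c$. By (15), this region contributes at most $Ce^{-c(n-1)}$. ∎

**Proof of Theorem 2.** We use
$$1-\pi(\gamma^*\mid D_n)\le\sum_{\gamma\ne\gamma^*}\frac{\pi(\gamma)}{\pi(\gamma^*)}\frac{I_n(\gamma)}{I_n(\gamma^*)}.\tag{19}$$

For (a), exclude the null sets of Theorem 1 and Lemma 3, and put $d=|\gamma^*|+1$. Finite fourth moments give $S_n-\Sigma^*=O_p(n^{-1/2})$. For $\gamma\ne\gamma^*$, Theorem 1 shows that every parameter fitting $\Sigma^*$ has a tangent space of dimension at least $d+1$. Lemma 1 then yields
$$1/I_n(\gamma^*)=O_p(n^{d/2}),\qquad I_n(\gamma)=O_p(n^{-(d+1)/2}).$$
The prior ratio in (19) is bounded unless $\gamma$ is a DAG and $\gamma^*$ is not. In that remaining case the ratio is $e^{o(n)}$, while $I_n(\gamma)\le e^{-cn}$ by Lemma 3. This proves (a).

For exactness, obtain $\gamma$ by joining a nonadjacent pair of $\gamma^*$. Giving the new edge weight zero fits $\Sigma^*$, so $1/I_n(\gamma)=O_p(n^{(d+1)/2})$. Theorem 1 and Lemma 1 also give $I_n(\gamma^*)=O_p(n^{-d/2})$. When $\eta_n=1$, it follows that
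$$\{1-\pi(\gamma^*\mid D_n)\}^{-1}\le1+C\,I_n(\gamma^*)/I_n(\gamma)=O_p(n^{1/2}).$$

For (b), the theorem of CNB stated in Section 1 shows that the DAGs contribute $O_p(n^{-1/2})$ to (19). By (15) and (16), the other graphs contribute at most
$$C\eta_n\,n^{(|\gamma^*|+1)/2}\exp\{nK(S_n,\Sigma^*)\}.$$
Under fourth moments, $nK(S_n,\Sigma^*)=O_p(1)$, and $(|\gamma^*|+2)/2\le p^2$. Under moments of order $2+\delta$ with $0<\delta<2$, the Marcinkiewicz–Zygmund law gives $\|S_n-\Sigma^*\|=o(n^{-\delta/(2+\delta)})$ almost surely. Then $nK(S_n,\Sigma^*)=o(n/\log n)$. In each listed case the contribution is $O_p(n^{-1/2})$. ∎

**Proof of Theorem 3.** Write $\Phi(B,\Omega)=(I-B)^{-1}\Omega(I-B)^{-\mathsf T}$, and define
$$F_\gamma=\{(\Phi(B,\Omega),u(\Omega)):(B,\Omega)\in\widetilde\Theta_\gamma\}.$$
This semialgebraic set has dimension at most $|\gamma|+p$. We take closures in the product of the positive definite cone and the closed probability simplex.

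Let $\mathcal N$ be the union of the first projections of $\overline F_\gamma$ for $|\gamma|<|\gamma^*|$, and of $\overline F_\gamma\setminus F_\gamma$ for $|\gamma|=|\gamma^*|$. Then $\dim\mathcal N<|\gamma^*|+p$. On $\widetilde\Theta_{\gamma^*}$, the derivative of $\Phi$ is injective at $(0,I)$ and hence almost everywhere. The preimage of $\mathcal N$ in $\widetilde\Theta_{\gamma^*}$ is therefore null.

We must transfer this conclusion to equal variances. A positive diagonal matrix $D$ acts on each $\widetilde\Theta_\gamma$ by
$$(B,\Omega)\mapsto(DBD^{-1},D\Omega D).$$
The induced map $(\Sigma,u)\mapsto(D\Sigma D,\,D^2u/\sum_jD_{jj}^2u_j)$ is a homeomorphism preserving $F_\gamma$. Hence $\mathcal N$ and its preimage are invariant. The action identifies $\widetilde\Theta_{\gamma^*}$ smoothly with the product of its unit-variance slice and the positive diagonal matrices. By Fubini's theorem, $\Sigma^*\notin\mathcal N$ for almost every $\vartheta^*\in\Theta_{\gamma^*}$. Fix such a parameter for which Theorem 1 also holds.

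The posterior probability of $\gamma$ is proportional to $\pi_0(\gamma)W_n(\gamma)$, where
$$W_n(\gamma)=e^{-\lambda_n|\gamma|}\int e^{-nK(S_n,\Phi)-\lambda_n\Delta}\,\widetilde\pi_\gamma(B,\Omega)\,dB\,d\Omega.$$
For $\gamma\ne\gamma^*$, the following bounds hold eventually, almost surely.

- If $|\gamma|>|\gamma^*|$, then $W_n(\gamma)\le e^{-\lambda_n(|\gamma^*|+1)}$.
- If $|\gamma|<|\gamma^*|$, compactness of the simplex shows that $\Sigma^*$ is at positive distance from $\Phi(\widetilde\Theta_\gamma)$. By (14), $W_n(\gamma)\le e^{-cn}$.
- If $|\gamma|=|\gamma^*|$, then $(\Sigma^*,u(I))\notin F_\gamma$ by Theorem 1. As $\Sigma^*\notin\mathcal N$, this point is not in $\overline F_\gamma$ either. Hence $\|\Phi-\Sigma^*\|+\Delta$ is bounded away from zero on $\widetilde\Theta_\gamma$. By (14) and $\lambda_n=o(n)$, we obtain $W_n(\gamma)\le e^{-\lambda_n(|\gamma^*|+c)}$.

It remains to bound $W_n(\gamma^*)$ below. Form the sample second-moment matrix of the true errors, and set to zero its off-diagonal entries at pairs not joined by a bidirected edge. Call the result $\Omega_n$. By the strong law, $\Omega_n\to\Omega^*$, so eventually $(B^*,\Omega_n)\in\widetilde\Theta_{\gamma^*}$.

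Each deleted entry averages products of two independent centred errors. These products have mean zero and variance $(\theta^*)^2$. The law of the iterated logarithm gives
$$\|\Phi(B^*,\Omega_n)-S_n\|^2=O(n^{-1}\log\log n)\qquad\text{almost surely}.$$
On the ball of radius $n^{-1/2}$ about $(B^*,\Omega_n)$, we thus have $nK=O(\log\log n)$ and $\Delta=o(1)$, while $\widetilde\pi_{\gamma^*}$ is bounded below. Integration over this ball yields
$$\log W_n(\gamma^*)\ge-\lambda_n\{|\gamma^*|+o(1)\}-O(\log n)=-\lambda_n\{|\gamma^*|+o(1)\}.$$
Comparing with the three upper bounds and summing over the finitely many graphs proves the theorem. ∎
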